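# Edge ownership determines the delay margin of asynchronous generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous generalized Nash equilibrium (GNE) seeking algorithms AD-GEED and AD-GENO, each edge of the network is assigned to one of its endpoints, and this choice is treated as immaterial. We show that it determines how much delay the algorithms tolerate. Label each oriented edge with its round-trip delay, and let $H$ be the oscillation of the node potential that best fits these labels. For $N$ agents and constant delays up to $\bar\varphi$, the largest relaxation step that is mean-square stable for all strongly monotone games is of order $\min\{1,N/(H+\bar\varphi)\}$. This holds on every network, with absolute constants, and below the threshold the strategies converge almost surely. The previously stated bound, of order $\sqrt N/\bar\varphi$, is too large for some orientations and too small for others. We give a node-variable algorithm that has $H=0$ on every network. Finally, for arbitrary bounded delays no relaxation step is safe, which contradicts the convergence theorems stated for the two algorithms.

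## 1. Introduction

### 1.1 Motivation and literature overview

Self-interested agents that share a resource, such as firms selling in markets of limited capacity, play a generalized game. Distributed algorithms for these games give each agent a copy of the price of the resource, and use auxiliary variables to make the copies agree [2]. In several asynchronous algorithms there is one auxiliary variable per edge, maintained by one endpoint, which we call its *owner*. Cenedese, Belgioioso, Grammatico and Cao [1] leave the choice of owners free, as do Yi and Pavel [3] and, in consensus optimization, Wu et al. [5]. In a synchronous iteration, the choice only changes the signs of the auxiliary variables.

Convergence under delays is derived in [1, 3] from the ARock framework [4], and related arguments are used in [5, 6]. For uniform activation, the result is a relaxation step of order $\min\{1,\sqrt N/\bar\varphi\}$, whatever the network. ARock requires the outdated vector to be independent of which agent is active, a hypothesis known to be delicate [7, 8]. It fails for the algorithms AD-GEED and AD-GENO of [1], because the active agent uses the current values of its own variables.

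Other primal–dual methods are known to diverge when the multipliers are asynchronous [9]. Guarantees for other algorithms have been obtained from strong convexity [10] or by making the links passive [11]. We are not aware of any result on the role of ownership.

In this paper, we ask whether it matters who owns an edge. For constant or i.i.d. delays, the answer depends on one quantity, the *height* $H$ of the orientation.

- If $\eta(H+\bar\varphi)\le cN$, where $\eta$ is the relaxation step, the algorithms converge in every strongly monotone game, with local and coupling constraints (Theorem 1).
- For constant delays, this condition is necessary for mean-square stability, up to the value of $c$, on every oriented network (Theorem 2 and Corollary 1).
- Node variables allow both endpoints to own each edge at no cost in memory. The resulting algorithm tolerates delays of order $N$, rather than $\sqrt N$, with a relaxation step of order one (Theorem 4).

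Some restriction on the delays beyond boundedness is unavoidable: Theorem 3 gives a two-agent counterexample to [1, Th. 3 and 4]. It does not affect ARock itself.

### 1.2 Organization of the paper

Sections 2 and 3 introduce the notation, the game and the iteration. Section 4 determines the delay margin, and Section 5 treats arbitrary bounded delays. Section 6 presents the balanced algorithm. Section 7 compares orientations on standard networks, and Section 8 concludes. The proofs are in the appendices.

## 2. Notation

### 2.1 Basic notation

We write $\|v\|_D^2=\langle v,Dv\rangle$ and $\Delta v(k)=v(k+1)-v(k)$. The vector $e_i$ is the $i$-th unit vector. Graph matrices act blockwise on stacked vectors, so Kronecker products with the identity are omitted.

### 2.2 Operator-theoretic notation

For a closed convex set $\mathcal C$, the projection is $\mathrm{proj}_{\mathcal C}$ and the normal cone is $N_{\mathcal C}$. A mapping $F$ is $\alpha$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$.

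## 3. Problem Formulation

### 3.1 Mathematical formulation

#### 3.1.1 Strategies and costs

Each of $N\ge2$ agents chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})$, subject to $\sum_iA_ix_i\le\sum_ib_i$ in $\mathbb R^m$. Let $\Omega=\prod_i\Omega_i$, $\Lambda=\mathrm{diag}(A_i)$, $\bar b=\mathrm{col}(b_i)$, $F_i=\nabla_{x_i}f_i$ and $F=\mathrm{col}(F_i)$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex, and the collective feasible set satisfies Slater's condition. Each $f_i$ is continuously differentiable, and convex in $x_i$. The mapping $F$ is $\alpha$-strongly monotone and $\ell$-Lipschitz continuous on $\Omega$. □

#### 3.1.2 Communication network

The network is a connected graph without loops, in which parallel edges are allowed. Each edge $l=(i,j)$ is oriented away from its owner $i$. Let the $l$-th rows of $V_+$ and $V_-$ be $e_i^\top$ and $e_j^\top$, and put $V=V_+-V_-$. The Laplacian is $L=V^\top V=\mathrm{Deg}-W$. Here $W_{ij}$ counts the edges between $i$ and $j$, and $\mathrm{Deg}=\mathrm{diag}(d_i)$ contains the degrees.

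### 3.2 Generalized Nash equilibrium

The game has a unique variational GNE (v-GNE) $x^*$, which solves the variational inequality for $F$ on the collective feasible set [1, Sec. 3.2].

The state of the algorithm is $w=(x,\sigma,\lambda)$, with $\sigma_l\in\mathbb R^m$ for each edge and $\lambda_i\in\mathbb R^m_{\ge0}$ for each agent. Given $\rho>0$, an *equilibrium* is a state $w^*=(x^*,\sigma^*,\mathbf 1\otimes\lambda^*)$ such that, for all $i$,

$$-F_i(x^*)-A_i^\top\lambda^*\in N_{\Omega_i}(x_i^*),\qquad A_ix_i^*-b_i-\rho(V^\top\sigma^*)_i\in N_{\mathbb R^m_{\ge0}}(\lambda^*).\tag{1}$$

An equilibrium exists: take a KKT multiplier $\lambda^*$, and choose $\sigma^*$ so that the vectors $A_ix_i^*-b_i-\rho(V^\top\sigma^*)_i$ are all equal.

### 3.3 The asynchronous iteration

The block $w_j$ of agent $j$ consists of $x_j$, $\lambda_j$ and the $\sigma_l$ that it owns. At iteration $k$, the other agents see $\hat w_j=w_j(k-\varphi_j(k))$, where $w(k)=w(0)$ for $k<0$. Put $\beta=\delta\rho^2$ and $\gamma=1+2\beta$. AD-GEED [1, Alg. 2] is built on the updates

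$$\begin{aligned}
\tilde x_i&=\mathrm{proj}_{\Omega_i}\big(x_i-\tau_i(F_i(x_i,\hat x_{-i})+A_i^\top\lambda_i)\big),\\
\tilde\sigma_l&=\sigma_l+\delta\rho(\lambda_i-\hat\lambda_j),\qquad l=(i,j),\\
\tilde\lambda_i&=\mathrm{proj}_{\mathbb R^m_{\ge0}}\Big(\lambda_i+\varepsilon_i\big[A_i(2\tilde x_i-x_i)-b_i-\rho\hat z_i-\gamma\textstyle\sum_jW_{ij}(\lambda_i-\hat\lambda_j)\big]\Big),
\end{aligned}\tag{2}$$

where $\hat z_i=\sum_{l=(i,\cdot)}\sigma_l-\sum_{l=(\cdot,i)}\hat\sigma_l$. One agent $i_k$ is drawn uniformly and independently of the past. It replaces $w_{i_k}$ by $w_{i_k}+\eta(\tilde w_{i_k}-w_{i_k})$, where $\eta\in(0,1]$. The initial state is feasible, that is, $x(0)\in\Omega$ and $\lambda(0)\ge0$.

AD-GENO is designed to generate the same $(x,\lambda)$ from $\sigma(0)=0$, by accumulating $\hat z_i$ in a node variable [1, proof of Th. 4]. We take this property as its definition, since the printed listing departs from it in some coefficients and index sets. It therefore suffices to study (2).

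The step sizes are *admissible* if, for some $\vartheta\ge\max\{\ell^2/\alpha,\lambda_{\max}(L)\}$,

$$\tau_i^{-1}\ge4(\|A_i\|+\vartheta),\qquad\delta^{-1}\ge4(2\rho+\vartheta),\qquad\varepsilon_i^{-1}\ge4(\rho d_i+\|A_i\|+\vartheta).\tag{3}$$

These are the conditions of [1, Th. 2] with a safety factor. We set $D=\mathrm{diag}(\tau^{-1},\delta^{-1}I,\varepsilon^{-1})$, where $\tau$ and $\varepsilon$ are the diagonal matrices of step sizes.

**Definition 1.** The iteration is *mean-square stable* if for every equilibrium $w^*$ there is a constant $C$ such that $\sup_k\mathbb E\|w(k)-w^*\|^2\le C\|w(0)-w^*\|^2$ for all feasible $w(0)$. □

## 4. Delay Margin of AD-GEED and AD-GENO

### 4.1 The height of an orientation

**Assumption 2 (Constant or i.i.d. delays).** The vectors $(\varphi_j(k))_j$ are i.i.d. in $k$ and independent of the activations. Their entries lie in $\{0,\dots,\bar\varphi\}$, and $\varphi_j$ denotes the mean of $\varphi_j(k)$. □

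**Definition 2 (Height).** For $l=(i,j)$, let $t_l=\varphi_i+\varphi_j$ be the round-trip delay. Let $p\in\mathbb R^N$ solve $Lp=V^\top t$. The *height* of the orientation is $H=\max_ip_i-\min_ip_i$. □

The vector $p$ is the least-squares solution of $p_i-p_j=t_l$, and is unique up to a constant. It is the potential of combinatorial Hodge theory [12]. For equal delays it is proportional to the trophic levels of [13].

To see why it should matter, note that $\sigma_l$ steers $\lambda_i$ towards the *outdated* value of $\lambda_j$, and that $j$ in turn receives $\sigma_l$ late. These lags add up along edges with the same direction, and cancel along edges with opposite directions.

**Lemma 1.** The following hold:

(i) $H=0$ if and only if $V^\top t=0$;

(ii) on a tree, $p_i-p_j=t_l$ for every edge $l=(i,j)$;

(iii) $H\le2\bar\varphi(N-1)$. □

*Proof.* See Appendix A.1.

### 4.2 Convergence below the threshold

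**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let Assumption 2 hold, let the step sizes be admissible, and suppose that

$$\eta\,(H+\bar\varphi)\le cN.\tag{4}$$

Then, for every equilibrium $w^*$,

$$\sup_k\mathbb E\|w(k)-w^*\|_D^2+\frac{\eta\alpha}{N}\sum_{k\ge0}\mathbb E\|x(k)-x^*\|^2\le7\,\|w(0)-w^*\|_D^2.\tag{5}$$

In particular, the iteration is mean-square stable, and $x(k)$ converges to the v-GNE almost surely. □

*Proof.* See Appendix A.2.

The constant $c$ does not depend on the game, the dimensions or the network. The delays create a first-order error in the energy inequality, which cannot be absorbed term by term. We write it as the pairing of $t$ with an edge flow that is nearly a gradient and also nearly divergence-free. The first property controls the circulating part of $t$, and the second controls its gradient part.

### 4.3 Instability above the threshold

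**Theorem 2.** Fix an oriented network, delays satisfying Assumption 2, and $\eta\in(0,1]$. In each of the following cases, there are a quadratic game and admissible step sizes for which the iteration is not mean-square stable.

(i) $\eta\,(p_v-\sum_i\pi_ip_i)>2N$ for some agent $v$ and some positive probability vector $\pi$. In this case $\varepsilon_i$ can be taken proportional to $1/\pi_i$. Such $v$ and $\pi$ exist whenever $\eta H>2N$.

(ii) $\eta\,t_l>8N$ for some edge $l$. □

*Proof.* See Appendix A.3.

For constant delays with $\bar\varphi=\max_j\varphi_j>0$, some edge has $t_l\ge\bar\varphi$. The two theorems therefore match.

**Corollary 1.** For such delays, let $\eta^\star$ be the supremum of the $\eta\in(0,1]$ for which the iteration is mean-square stable for all games and all admissible step sizes. On every oriented network,

$$\min\Big\{1,\frac{cN}{H+\bar\varphi}\Big\}\le\eta^\star\le\min\Big\{1,\frac{10N}{H+\bar\varphi}\Big\}.\qquad\square$$

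## 5. Arbitrary Bounded Delays

In [1, Th. 3 and 4], the delays are only required to be bounded. In that generality, no relaxation step works for all games.

**Theorem 3.** Let $N=2$ and $\eta\in(0,1]$. There are a quadratic game, admissible step sizes, a feasible initial state with $\sigma(0)=0$, and a deterministic delay sequence $\varphi_1(k)=\varphi_2(k)\in\{0,1\}$ such that

$$\mathbb P\big[x(k)\to x^*\big]=0.\qquad\square$$

*Proof.* See Appendix B.

The mechanism is parametric resonance. A weak coupling constraint makes the strategy and the price oscillate slowly. A delay increases the inertia of the price, and switching the delay on and off amplifies the oscillation.

## 6. Balanced Algorithm with Node Variables

By Lemma 1(i), the height vanishes when the round-trip delays form a circulation. With one owner per edge this can be impossible, for instance on a tree. It always holds if each link is replaced by two opposite edges.

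Keeping a variable at both ends of a link is not new [4, 6]. Here it cancels the height, and the mailbox $\mu_i$ of [1] implements it without additional memory. Let $\mathcal N_i$ be the set of neighbors of $i$ in the undirected network.

**Algorithm 1 (Balanced AD-GENO).** Initially $z_i=\mu_i=0$. The active agent $i$ performs the following steps.

1. *Reading.* Read $\hat x_{-i}$ and $(\hat\lambda_j)_{j\in\mathcal N_i}$. Set $z_i\leftarrow z_i+\mu_i$, then $\mu_i\leftarrow0$.
2. *Update.* Compute $\tilde x_i$ as in (2), the increments $s_{ij}=\eta\delta\rho(\lambda_i-\hat\lambda_j)$, and
$$\tilde\lambda_i=\mathrm{proj}_{\mathbb R^m_{\ge0}}\Big(\lambda_i+\varepsilon_i\big[A_i(2\tilde x_i-x_i)-b_i-\rho z_i-2\gamma\textstyle\sum_{j\in\mathcal N_i}(\lambda_i-\hat\lambda_j)\big]\Big).$$
Then set $x_i\leftarrow x_i+\eta(\tilde x_i-x_i)$, $\lambda_i\leftarrow\lambda_i+\eta(\tilde\lambda_i-\lambda_i)$ and $z_i\leftarrow z_i+\sum_{j\in\mathcal N_i}s_{ij}$.
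3. *Writing.* Send $(x_i,\lambda_i,s_{ij})$ to each $j\in\mathcal N_i$. On arrival, $s_{ij}$ is subtracted from $\mu_j$.

**Theorem 4.** Let the messages of each agent $j$ have a constant delay $\varphi_j\le\bar\varphi$. Let the step sizes be admissible for the doubled network, and let $\eta\bar\varphi\le cN$. Then Algorithm 1 converges to the v-GNE almost surely, and the associated edge iteration satisfies (5). □

*Proof.* See Appendix C.

**Remark 1.** Doubling the edges reduces the admissible step sizes by at most a factor of two. By Theorem 2(ii), no choice of owners improves on the order $N/\bar\varphi$. An agent is active once every $N$ iterations on average, so $\bar\varphi/N$ is the latency measured in local update periods. For a latency of one period, Theorem 4 allows $\eta=c$ at every network size, whereas the ARock bound is of order $N^{-1/2}$. □

## 7. Comparison between Orientations

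For a common constant delay $\varphi\ge1$, Corollary 1 gives the following margins.

| Network and owners | $H$ | Order of $\eta^\star$ |
|---|---|---|
| Path, all edges in one direction | $2\varphi(N-1)$ | $1/\varphi$ |
| Square grid, edges directed right and down | $4\varphi(\sqrt N-1)$ | $\min\{1,\sqrt N/\varphi\}$ |
| Bipartite graph, one side owns all edges | $2\varphi$ | $\min\{1,N/\varphi\}$ |
| Eulerian orientation, or any doubled network | $0$ | $\min\{1,N/\varphi\}$ |

In the first three rows, $Vp=t$ can be solved exactly. In the last, $V^\top t=0$.

Reversing every second edge of a directed path thus multiplies the margin by a factor of order $N$ when $\varphi\ge N$. By Lemma 1(iii), the directed path is the worst case up to a constant.

**Example 1.** Take a directed path with $N=100$, $\varphi=3$ and $\eta=0.9$. These values lie in the range stated in [1, Remark 2], which is $\eta<0.9375$. For uniform $\pi$ and the first agent $v$ of the path, $\eta(p_v-\sum_i\pi_ip_i)=267.3>200$. By Theorem 2(i), some game is not mean-square stable, even with equal steps $\varepsilon_i$. □

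## 8. Conclusion

For constant delays, the margin of AD-GEED and AD-GENO is set by the height of the orientation, and node variables can remove the height on every network. Boundedness of the delays alone gives no margin that is valid for all games.

We have not optimized the constant $c$. Theorem 2 concerns mean-square stability, and we have not shown that almost sure convergence also fails above the threshold for constant delays. It also remains to determine the least height attainable on a given graph with one owner per edge.

## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 1

Item (i) holds because $\ker L=\mathrm{span}(\mathbf 1)$, and (ii) holds because $V^\top$ is injective on a tree.

For (iii), $p_i-p_j=\langle f,t\rangle$, where $f$ is the unit electrical flow from $i$ to $j$. This flow is acyclic, so it is a convex combination of simple paths. Hence $\|f\|_1\le N-1$. ∎

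### A.2 Proof of Theorem 1

Below, $C$ and the $O(\cdot)$ terms denote absolute constants. Put $h=\eta/N$ and $\theta=h\bar\varphi\le c\le1$.

**Step 1: notation.** Let $\bar w=w-w^*$ and $u=w-\hat w$. Let $r=\tilde w-w$, where (2) is evaluated for *all* agents. Let $\mathbb E_k$ condition on everything that precedes the draw of $i_k$. Then

$$\mathbb E_k\Delta w=hr,\qquad\mathbb E_k\|\Delta w\|_D^2\le h\|r\|_D^2.\tag{6}$$

We use the splitting of [1, 2]:

$$\mathcal Aw=\begin{bmatrix}\Lambda^\top\lambda+N_\Omega(x)\\-\rho V\lambda\\\rho V^\top\sigma-\Lambda x+N_{\mathbb R^{mN}_{\ge0}}(\lambda)\end{bmatrix},\quad
\mathcal Bw=\begin{bmatrix}F(x)\\0\\\bar b+L\lambda\end{bmatrix},\quad
\Phi=\begin{bmatrix}\tau^{-1}&0&-\Lambda^\top\\0&\delta^{-1}I&\rho V\\-\Lambda&\rho V^\top&\varepsilon^{-1}\end{bmatrix}.$$

The operator $\mathcal A$ is monotone, and $0\in\mathcal Aw^*+\mathcal Bw^*$. The quantity $M=\langle\mathcal Bw-\mathcal Bw^*,\bar w\rangle$ satisfies

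$$M\ge\alpha\|\bar x\|^2+\|V\lambda\|^2,\qquad\|\mathcal Bw-\mathcal Bw^*\|^2\le\vartheta M.$$

From (3), Young's inequality and $d_i\le\lambda_{\max}(L)$, we obtain

$$\tfrac34D+\vartheta I\preceq\Phi\preceq\tfrac54D,\quad\gamma d_i\varepsilon_i\le1,\quad\tau_i\varepsilon_i\|A_i\|^2\le1,\quad\tau_i\ell^2\le\alpha.\tag{7}$$

In particular, $\|\sqrt\gamma\,V_\pm\varepsilon^{1/2}\|\le1$. Note also that $\rho\sqrt\delta\le\sqrt\gamma$.

Fix a horizon $K$. Sums over $k$ run from $0$ to $K-1$. Define the finite quantities

$$\mathcal D_K=h\sum_k\mathbb E\big(\|r\|_D^2+M\big),\qquad\mathcal Q=\mathcal Q_K=\max_{k\le K}\mathbb E\|\bar w(k)\|_D^2+\mathcal D_K.$$

We use three conventions for finite families indexed by $\nu$.

- Linear maps $y_\nu$ are *bounded* if $\sum_\nu\|y_\nu v\|^2\le C\|v\|_D^2$ for all $v$. We write $y_\nu(k)=y_\nu\bar w(k)$.
- Processes $\xi_\nu(k)$ are *small* if $h\sum_{k,\nu}\mathbb E\|\xi_\nu(k)\|^2\le C\mathcal Q$.
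- For real numbers, $a_\nu\approx a'_\nu$ means $\sum_\nu|a_\nu-a'_\nu|\le C\mathcal Q$.

For two bounded families, (6) gives

$$[y_\nu,g_\nu]:=\sum_k\mathbb E\langle\Delta y_\nu(k),g_\nu(k)\rangle=h\sum_k\mathbb E\langle y_\nu r(k),g_\nu(k)\rangle.$$

**Step 2: four rules.**

**Lemma 2.** Let $y$ and $g$ be bounded families.

(a) $[y,g]\approx-[g,y]$. In particular, $[y,y]\approx0$.

(b) If $g$ is small, then $[y,g]\approx0$.

(c) Attach to each $\nu$ one of the delay processes, with mean $\varphi_\nu$, and let $y_\nu^\circ(k)=y_\nu(k)-y_\nu(k-\varphi_\nu(k))$. Then

$$h\sum_{k,\nu}\mathbb E\|y_\nu^\circ\|^2\le C\theta\mathcal Q,\qquad\sum_\nu\Big|h\sum_k\mathbb E\langle y_\nu^\circ,g_\nu\rangle-h\varphi_\nu[y_\nu,g_\nu]\Big|\le C\theta\mathcal Q.$$

(d) Let $\mathcal C_\nu\ni0$ be closed and convex, and let $n_\nu\in N_{\mathcal C_\nu}(0)$. If $\xi_\nu=\mathrm{proj}_{\mathcal C_\nu}(y_\nu+n_\nu+g_\nu)-y_\nu$ is small, then $[y,g]\approx0$. □

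*Proof.* We drop the index $\nu$. Put $|y|_*^2=\sum_k\mathbb E(h\|yr\|^2+\|\Delta y\|^2)$. By (6), these numbers sum over $\nu$ to at most $C\mathcal Q$.

Item (a) follows by summing $\Delta\langle y,g\rangle=\langle\Delta y,g\rangle+\langle y,\Delta g\rangle+\langle\Delta y,\Delta g\rangle$. Item (b) is the Cauchy–Schwarz inequality.

For (c), the delay at time $k$ is independent of $w(0),\dots,w(k)$. It thus suffices to give bounds that are uniform over a fixed delay $q\le\bar\varphi$, and to average them. Set $r(k)=0$ for $k<0$. The difference $y(k)-y(k-q)$ is a sum of $q$ drift terms $hyr$ and $q$ orthogonal martingale differences. Hence

$$h\sum_k\mathbb E\|y(k)-y(k-q)\|^2\le2\theta|y|_*^2,\tag{8}$$

which gives the first claim. Next,

$$\mathbb E\langle y(k)-y(k-q),g(k)\rangle=\mathbb E\langle y(k)-y(k-q),g(k)-g(k-q)\rangle+h\sum_{k'=k-q}^{k-1}\mathbb E\langle yr(k'),g(k-q)\rangle.$$

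Apply $h\sum_k$ to this identity. By (8), the first term contributes at most $2\theta|y|_*|g|_*$. Again by (8), replacing $g(k-q)$ with $g(k')$ in the second term costs at most $\theta\sqrt{2\theta}\,|y|_*|g|_*$.

After this replacement, each $k'$ with $0\le k'<K-\bar\varphi$ occurs exactly $q$ times. The second term therefore equals $hq[y,g]$, up to an error of at most

$$\theta h\sum_{k'=K-\bar\varphi}^{K-1}\mathbb E\,\|yr(k')\|\,\|g(k')\|.$$

Since $h\bar\varphi\le1$, these errors sum over $\nu$ to at most $C\theta\mathcal Q$.

For (d), we use a regularized gap function in the style of [14]:

$$\Psi(y,g)=\max_{v\in\mathcal C}\Big\{\langle n,v\rangle+\langle g,v-y\rangle-\tfrac12\|v-y\|^2\Big\}.$$

The maximizer is $y+\xi$, so $\nabla_y\Psi=\xi-g$ and $\nabla_g\Psi=\xi$. This gradient is $C$-Lipschitz, and both $\Psi$ and its gradient vanish at $(0,0)$. Thus $|\Psi|\le C(\|y\|^2+\|g\|^2)$, and

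$$\langle g,\Delta y\rangle=-\Delta\Psi+\langle\xi,\Delta y+\Delta g\rangle+O(\|\Delta y\|^2+\|\Delta g\|^2).$$

By (6), the middle term has conditional mean $h\langle\xi,yr+gr\rangle$. Summing over $k$ and $\nu$ proves (d). ∎

Rule (c) gives $h\sum_k\mathbb E\|u\|_D^2\le C\theta\mathcal Q$. Moreover, (2) gives $r^\sigma=\delta\rho(V\lambda+V_-u^\lambda)$, so $\sqrt\beta\,\|V\lambda\|\le\|r\|_D+\|u\|_D$. It follows that

$$D^{1/2}r,\quad D^{1/2}u,\quad\sqrt M,\quad\sqrt\gamma\,V\lambda,\quad\tau^{1/2}(F(x)-F(x^*))\quad\text{are small.}\tag{9}$$

**Step 3: the energy inequality.** The updates (2) are equivalent to $0\in\mathcal A\tilde w+\mathcal Bw+\Phi r+e$, where

$$\begin{aligned}
e_i^x&=F_i(x_i,\hat x_{-i})-F_i(x),\\
e^\sigma&=-\rho V_-u^\lambda,\\
e^\lambda&=\rho V_-^\top u^\sigma+\gamma\,\mathrm{Deg}\,u^\lambda-V^\top(\gamma V+2\beta V_-)u^\lambda.
\end{aligned}$$

Adding and subtracting $F_i(\hat x)$ shows that $\|e^x\|\le2\ell\|u^x\|$. Then (7) gives $\|e\|_{D^{-1}}\le C\|u\|_D$.

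By monotonicity of $\mathcal A$, by (7), and by $|\langle\mathcal Bw-\mathcal Bw^*,r\rangle|\le M/4+\vartheta\|r\|^2$, we have

$$\langle\Phi r,\bar w\rangle\le-\tfrac34(\|r\|_D^2+M)-\langle e,\bar w+r\rangle.$$

Together with (6) and $\Phi\preceq\frac54D$, this yields

$$\mathbb E_k\|\bar w(k+1)\|_\Phi^2\le\|\bar w(k)\|_\Phi^2-\tfrac h4(\|r\|_D^2+M)-2h\langle e,\bar w+r\rangle.$$

Define

$$I=\rho\langle u^\sigma,V_-\bar\lambda\rangle-\rho\langle V_-u^\lambda,\bar\sigma\rangle+\gamma\langle\mathrm{Deg}\,u^\lambda,\bar\lambda\rangle.$$

The difference $\langle e,\bar w+r\rangle-I$ is at most $C\|u\|_D(\|r\|_D+\sqrt M+\sqrt\gamma\|V\lambda\|)$ in absolute value. Summing over $k$ and using (9), we obtain

$$\tfrac34\mathbb E\|\bar w(K)\|_D^2+\tfrac14\mathcal D_K\le\tfrac54\|\bar w(0)\|_D^2+C\sqrt\theta\,\mathcal Q+2\Big|h\sum_k\mathbb EI\Big|.\tag{10}$$

For $l=(i,j)$, define the bounded families $S_l=\bar\sigma_l/\sqrt\delta$, $Y_l^+=\sqrt\beta\,\bar\lambda_i$ and $Y_l^-=\sqrt\beta\,\bar\lambda_j$. Define the edge flow $J_l=[S_l,Y_l^-]$.

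By rule (c), the first two terms of $I$ contribute $h\sum_l(\varphi_i[S_l,Y_l^-]-\varphi_j[Y_l^-,S_l])+O(\theta\mathcal Q)$. The third contributes $O(\theta\mathcal Q)$, by rules (c) and (a) for the bounded family $\sqrt{\gamma d_i}\,\bar\lambda_i$. One more use of rule (a) gives

$$h\sum_k\mathbb EI=h\langle t,J\rangle+O(\theta\mathcal Q).\tag{11}$$

**Step 4: $J$ is nearly a gradient.** For $l=(i,j)$, we have $S_lr=Y_l^+-Y_l^-+\sqrt\beta\,u_j^\lambda$. The last term contributes $\approx0$ to $J_l$, by rules (c) and (a). Also,

$$2\langle Y_l^+-Y_l^-,Y_l^-\rangle=\|Y_l^+\|^2-\|Y_l^-\|^2-\|Y_l^+-Y_l^-\|^2,$$

and $Y^+-Y^-$ is small by (9). With $\omega_i=\frac{\beta h}2\sum_k\mathbb E\|\bar\lambda_i\|^2$, we conclude that

$$\|J-V\omega\|_1\le C\mathcal Q.\tag{12}$$

**Step 5: $J$ is nearly divergence-free.** By (7), the following families, indexed by the agents, are bounded:

$$U_i=\frac{\bar\lambda_i}{\sqrt{\varepsilon_i}},\quad Z_i=\rho\sqrt{\varepsilon_i}\,(V^\top\bar\sigma)_i,\quad P_i=\sqrt{\varepsilon_i}A_i\bar x_i,\quad X_i=\frac{\bar x_i}{\sqrt{\tau_i}},\quad G_i=\sqrt{\tau_i}A_i^\top\bar\lambda_i.$$

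Rule (b) gives $J_l\approx[S_l,Y_l^+]$. Using this form for the edges that leave $i$, and the definition of $J_l$ for those that enter $i$, we get $(V^\top J)_i\approx[Z_i,U_i]$.

Now center the two projections in (2) at $w^*$, and divide them by $\sqrt{\tau_i}$ and $\sqrt{\varepsilon_i}$. They become

$$X_i+X_ir=\mathrm{proj}_{\mathcal C_i}(X_i+n_i-G_i+\xi_i),\qquad U_i+U_ir=\mathrm{proj}_{\mathcal C_i'}(U_i+n_i'+P_i-Z_i+\xi_i').$$

Here $\mathcal C_i$ and $\mathcal C_i'$ are the translated and rescaled sets, and $n_i,n_i'$ are the rescaled normal vectors in (1). The remainders are

$$\xi=-\tau^{1/2}(F(x)-F(x^*)+e^x),\qquad\xi'=\varepsilon^{1/2}(2\Lambda r^x-\rho V_-^\top u^\sigma-\gamma L\lambda-\gamma Wu^\lambda).$$

Both are small, by (7) and (9). Since projections are nonexpansive, rule (d) applies. It gives $[X,G]\approx0$ and $[U,Z]\approx[U,P]$. By definition, $[P_i,U_i]=[X_i,G_i]$. Therefore,

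$$[Z,U]\approx-[U,Z]\approx-[U,P]\approx[P,U]=[X,G]\approx0,$$

that is,

$$\|V^\top J\|_1\le C\mathcal Q.\tag{13}$$

**Step 6: conclusion.** Normalize $p$ so that $0\le p_i\le H$, and put $t^\circ=t-Vp$. Then $V^\top t^\circ=0$ and $\|t^\circ\|_\infty\le2\bar\varphi+H$. By (12) and (13),

$$|\langle t,J\rangle|=|\langle p,V^\top J\rangle+\langle t^\circ,J-V\omega\rangle|\le C(H+\bar\varphi)\mathcal Q.$$

In view of (4) and (11), the right-hand side of (10) is at most $\frac54\|\bar w(0)\|_D^2+C\sqrt c\,\mathcal Q_K$. This holds for every $K$, and $\mathcal Q_K$ is nondecreasing. Hence

$$\mathcal Q_K\le\tfrac{20}3\|\bar w(0)\|_D^2+C\sqrt c\,\mathcal Q_K.$$

For sufficiently small $c$, we get $\mathcal Q_K\le7\|\bar w(0)\|_D^2$, which proves (5). In particular, $\sum_{k\ge0}\|x(k)-x^*\|^2$ is almost surely finite. ∎

### A.3 Proof of Theorem 2

In both examples, $m=n_i=1$, $\Omega_i=[-1,1]$ and $x^*=0$. We perturb one strategy of an equilibrium by $x_0$. Over any fixed horizon, the errors follow a linear recursion on every sample path, provided that $|x_0|$ is small enough. It therefore suffices to show that the mean of this linear recursion is unbounded.

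Suppose that the mean is bounded. Then the transforms $\check w(\zeta)=\sum_{k\ge0}\mathbb E\bar w(k)\zeta^{-k}$ converge for $|\zeta|>1$. Put $h=\eta/N$, $\zeta=1+hs$ and

$$E_j=\mathbb E\zeta^{-\varphi_j(0)}=1-h\varphi_js+O(s^2).$$

Note that $\mathrm{Re}\,s>0$ implies $|\zeta|>1$. In this proof, the $O(\cdot)$ terms may depend on the network, the delays and the step sizes.

**Case (i).** For $a\in(0,1]$, let $\alpha=a^3$. Take $f_v=\frac\alpha2x_v^2-ax_v$ and $f_i=\frac\alpha2x_i^2$ for $i\ne v$, with the coupling constraint $ax_v\le0$ and $b_i=0$. Then $\lambda^*=1$, and we take $\sigma^*=0$. Step sizes that are admissible for $a=1$ remain so for smaller $a$. Fix such $\rho$, $\delta$ and $\tau_i=\tau$, and let $\varepsilon_i^{-1}=R\pi_i$ with $R$ large.

Perturb $x_v$. For $l=(i,j)$, let the $l$-th rows of $B_1$ and $B_2$ be $e_i^\top-E_je_j^\top$ and $e_i^\top-E_ie_j^\top$. Transforming (2) and eliminating $\check\sigma$, we obtain

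$$\begin{aligned}
(s+\tau\alpha)\check x_v+\tau a\check\lambda_v&=\zeta x_0/h,\\
(s^2\varepsilon^{-1}+P_0(s))\check\lambda&=as\big((1-2\tau\alpha)\check x_v-2\tau a\check\lambda_v\big)e_v,
\end{aligned}$$

where $P_0(s)=\gamma s(\mathrm{Deg}-W\,\mathrm{diag}(E_j))+\beta B_2^\top B_1$.

The matrix $P_0(0)=\beta L$ is invertible once row and column $v$ are deleted. So the Schur complements $Y(s)$ of $s^2\varepsilon^{-1}+P_0(s)$ and $Y_0(s)$ of $P_0(s)$ at the entry $v$ are analytic near $0$. Eliminating the other unknowns gives

$$\big[(s+\tau\alpha)Y(s)+\tau a^2s(1+2s)\big]\check\lambda_v=as(1-2\tau\alpha)\zeta x_0/h.\tag{14}$$

To expand $Y$, define $\psi(s)$ and $\psi^\dagger(s)$ by

$$\psi_v=\psi_v^\dagger=1,\qquad P_0\psi=P_0^\top\psi^\dagger=Y_0e_v.$$

Both equal $\mathbf 1$ at $s=0$. Denoting derivatives at $0$ by dots, we have $\dot P_0=\gamma L+\beta(V^\top\dot B_1+\dot B_2^\top V)$. Hence $Y_0(0)=0$ and $\dot Y_0=\mathbf 1^\top\dot P_0\mathbf 1=0$. Differentiating the equations for $\psi$ and $\psi^\dagger$, we get

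$$L(\dot\psi+\dot\psi^\dagger)=-V^\top(\dot B_1+\dot B_2)\mathbf 1=-hV^\top t.$$

Thus $\dot\psi_i+\dot\psi_i^\dagger=h(p_v-p_i)$. The first-order perturbation formula for a Schur complement now gives

$$Y(s)=Y_0(s)+s^2\psi^{\dagger\top}\varepsilon^{-1}\psi+O(s^4)=Y_0(s)+Rs^2\Big(1+hs\sum_i\pi_i(p_v-p_i)\Big)+O(s^4).$$

Since $Y_0=O(s^2)$ does not depend on $R$, for large $R$ we have

$$Y(s)=C_1s^2(1+\Gamma s+O(s^2)),\qquad C_1>0,\quad\Gamma>2.$$

Fix this $R$, and put $s=a\xi$. The bracket in (14), divided by $a^2s$, becomes

$$C_1\xi^2(1+\Gamma a\xi)+\tau(1+2a\xi)+O(a^2).$$

At $a=0$, it has the simple zero $\xi=\mathrm i\kappa$, where $\kappa^2=\tau/C_1$. By the implicit function theorem, the bracket vanishes at a point

$$s=\mathrm i\kappa a+\tfrac12(\Gamma-2)\kappa^2a^2+O(a^3).$$

For small $a$, this point has positive real part, and the right-hand side of (14) is nonzero there. This is a contradiction.

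If $\eta H>2N$, it suffices to let $v$ maximize $p$ and to concentrate $\pi$ near a minimizer of $p$.

**Case (ii).** Let $l=(i,j)$. Set all constraint matrices to zero and all entries of $\bar b$ to one, so that $\lambda$ and $\sigma$ remain zero. Take

$$f_i=\tfrac\alpha2x_i^2+ax_ix_j,\qquad f_j=\tfrac\alpha2x_j^2-ax_ix_j,$$

and give each other agent $v$ the cost $\frac\alpha2x_v^2$. Then $\ell^2=\alpha^2+a^2$.

Fix $\vartheta\ge\lambda_{\max}(L)$, primal steps $\tau=1/(4\vartheta)$, and admissible dual steps. For small $a$, let $\alpha=4\tau a^2+O(a^4)$ be the smaller root of $\alpha^2+a^2=\vartheta\alpha$. Perturbing $x_i$ gives, for $s$ near $0$,

$$\big[(s+\tau\alpha)^2+\tau^2a^2E_iE_j\big]\check x_i=\big((s+\tau\alpha)\zeta/h+O(a^2)\big)x_0,$$

where the $O(a^2)$ term comes from the initial history. The bracket vanishes at

$$s=\mathrm i\tau a+\tau^2a^2(ht_l/2-4)+O(a^3).$$

For small $a$, this point has positive real part because $ht_l>8$, and the right-hand side is nonzero there. This is again a contradiction. ∎

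## Appendix B. Proof of Theorem 3

Use the single edge $(1,2)$ and $\Omega_i=[-1,1]$. Take

$$f_1=\tfrac{a^2}2x_1^2-ax_1,\qquad f_2=\tfrac{a^2}2x_2^2,$$

with the constraint $ax_1\le0$ and $b_i=0$. Then $x^*=0$, $\sigma^*=0$ and $\lambda^*=1$.

Let $\rho=1$ and $\tau_i=\varepsilon_i=2\delta=\epsilon$, where $\epsilon$ is a small absolute constant. These steps are admissible, and $\gamma=1+\epsilon$. Put $\mu=\eta\epsilon$. The parameter $a>0$ is chosen last. Start from $x_1(0)=1/2$, with all other variables at equilibrium, so that $x_2$ remains zero.

From now on, $x$ denotes $x_1$, and $\lambda_i$ denotes the deviation of the multiplier from $1$. Let $u(k)$ be the last increment of $(\sigma,\lambda_1,\lambda_2)$, with $u(0)=0$, and let $\varphi$ be the current delay. Put

$$y=(x,\lambda_1),\qquad g=\sigma+\gamma(\lambda_1-\lambda_2),\qquad Q=g^2+\sigma^2+\|u\|^2.$$

Without projections, a step of agent 1 is

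$$\begin{aligned}
\Delta x&=-\mu(a\lambda_1+a^2x),\\
\Delta\sigma&=\tfrac\mu2(\lambda_1-\lambda_2+\varphi u^{\lambda_2}),\\
\Delta\lambda_1&=\mu\big(ax-g-\gamma\varphi u^{\lambda_2}+O(a^2\|y\|)\big).
\end{aligned}$$

A step of agent 2 is

$$\Delta\lambda_2=\mu\big(g-\varphi(u^\sigma+\gamma u^{\lambda_1})\big).$$

We call this the *linear system*.

Both for the linear system and for the projected iteration, $\|\Delta w\|\le C\epsilon(\|\bar w\|+\|u\|)$. For small $\epsilon$, the property

$$\bar w\ne0,\qquad\|u\|\le\|\bar w\|\tag{15}$$

therefore implies $\|\Delta w\|\le\frac12\|\bar w\|$, and is preserved by every step. Steps 1–3 concern the linear system.

**Step 1: an invariant cone.** In a step of agent 1, the first-order change of $g^2+\sigma^2$, apart from the terms in $u$ and $ay$, is

$$\tfrac\mu\gamma(g^2-\sigma^2)-2\gamma\mu g^2\le-\tfrac\mu\gamma(g^2+\sigma^2).$$

The new value of $\|u\|^2$ is $O(\mu^2(Q+a^2\|y\|^2))$. For small $\epsilon$, Young's inequality gives

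$$Q^+\le(1-\mu/2)Q+C_0\mu a^2\|y\|^2,\qquad\|\Delta y\|\le C\mu(\sqrt Q+a\|y\|).\tag{16}$$

In a step of agent 2, $y$ and $\sigma$ are unchanged and $\Delta g=-\gamma\mu g+O(\mu\|u\|)$. The new value of $\|u\|^2$ is $O(\mu^2(g^2+\|u\|^2))$, so $Q^+\le Q$.

Fix a large absolute constant $R\ge8C_0$. For small $a$, the open cone

$$\mathcal K=\{Q<Ra^2\|y\|^2\}$$

is then invariant under all activations and delays.

**Step 2: the cone is reached almost surely.** Fix a state satisfying (15) and a delay sequence. Suppose that no finite sequence of activations leads into $\mathcal K$.

From any reachable state, activate agent 1 forever. By (16), $Q\to0$. Since the state stays outside $\mathcal K$, also $y\to0$, and so $\lambda_2\to0$. But these steps do not change $\lambda_2$. Thus $\lambda_2=0$ in every reachable state.

A step of agent 2 must then leave $w$ unchanged and reset $u$ to zero. A second step of agent 2 gives $\Delta\lambda_2=\mu g$. Thus $g=0$ in every reachable state as well.

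Consider a reachable state with $u=0$. For a step of agent 1 from this state,

$$0=\Delta g=\tfrac\mu2\lambda_1+O(\mu a\|y\|).$$

Hence $Q=\sigma^2=\gamma^2\lambda_1^2\le Ca^2\|y\|^2$, and $y\ne0$ by (15). For $R>C$, this state lies in $\mathcal K$, a contradiction.

The states with $\|\bar w\|=1$ and $\|u\|\le1$ form a compact set, and so do the delay sequences in the product topology. Since $\mathcal K$ is an open cone, the required number of activations is bounded by some $T$. In every window of $T$ steps, the cone is therefore reached with conditional probability at least $2^{-T}$.

**Step 3: growth in the cone.** The constants in this step may depend on $\mu$, but not on $a$. In $\mathcal K$, all increments are $O(a\|y\|)$, as are $\sigma$ and $\lambda_1-\lambda_2$. While the delay equals $\varphi$,

$$\begin{aligned}
\mathbb E_k\Delta x&=-\tfrac{\mu a}2\lambda_1+O(a^2\|y\|),\\
\mathbb E_k\Delta(\lambda_1+\lambda_2)&=\tfrac{\mu a}2x-\tfrac{\mu\varphi}2(u^\sigma+\gamma u^{\lambda_1}+\gamma u^{\lambda_2})+O(a^2\|y\|).
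\end{aligned}$$

Sum these relations over $O(1/a)$ steps. The terms in $u$ telescope, and the martingale part has $L^2$ norm $O(\sqrt a\,\|y(k)\|)$. By Doob's and Gronwall's inequalities, uniformly for bounded $s\ge0$,

$$y(k+\lfloor s/a\rfloor)=e^{sG_\varphi}y(k)+O_{L^2}(\sqrt a\,\|y(k)\|),\qquad G_\varphi=\frac\mu2\begin{bmatrix}0&-1\\(2+\mu\gamma\varphi)^{-1}&0\end{bmatrix}.\tag{17}$$

In the norm $|y|^2=x^2+2\lambda_1^2$, the flow of $G_0$ is a rotation. Let $T_0$ be its period. Let $T_1$ be a quarter of the period of $G_1$, and put $B=e^{T_1G_1}$. This matrix has determinant one and is not an isometry. As in [15], the mean of $\log|Be|$ over unit vectors $e$ is

$$\kappa=\log\tfrac12\big(|B|+|B|^{-1}\big)>0.$$

Choose the delays at random, independently of the activations, in i.i.d. blocks. Each block has $\lfloor s/a\rfloor$ zeros, with $s$ uniform on $[0,T_0]$, followed by $\lfloor T_1/a\rfloor$ ones.

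Over a block that starts in $\mathcal K$, the increment of $\log|y|$ is bounded by a constant independent of $a$. By (17), its conditional mean is $\kappa+O(\sqrt a)$, which exceeds $\kappa/2$ for small $a$. Fix such an $a$. By Step 2 and the strong law for martingales, the linear system is almost surely unbounded, from any starting time and any state satisfying (15).

**Step 4: the projected iteration.** Almost surely, both agents are active infinitely often. Suppose that $x(k)\to0$.

The projection in the update of $x$ is eventually inactive, so $\lambda_1\to0$. The projection in the update of $\lambda_1$ is then also eventually inactive. Hence $\sigma+\gamma(\lambda_1-\hat\lambda_2)\to0$ along the activations of agent 1. At these times, $\Delta\sigma=-\frac\mu{2\gamma}\sigma+o(1)$, so $\sigma\to0$. Finally, each step of agent 2 gives $|\lambda_2^+|\le(1-\mu\gamma)|\lambda_2|+o(1)$, so $\lambda_2\to0$.

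Thus $w(k)\to w^*$. From some time $k_0$ on, the trajectory then coincides with that of the linear system started at $k_0$, in a state satisfying (15). By Step 3, for each $k_0$ this event has probability zero.

Hence $\mathbb P[x(k)\to0]=0$ under the random delays. By Fubini's theorem, the same holds for almost every fixed delay sequence. ∎

## Appendix C. Proof of Theorem 4

Let $\sigma_{(i,j)}$ be the sum of all increments $s_{ij}$ computed so far. After the reading phase, $z_i$ is the sum of the increments computed by $i$, minus the sum of those that have reached $i$. Therefore,

$$z_i=\sum_{j\in\mathcal N_i}\big(\sigma_{(i,j)}-\hat\sigma_{(j,i)}\big)=\hat z_i.$$

So Algorithm 1 is iteration (2) on the doubled network, in which $W_{ij}=2$ for neighbors. The edges $(i,j)$ and $(j,i)$ have the same round-trip delay, so $V^\top t=0$ and $H=0$. The claim follows from Theorem 1. ∎
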